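# Optimization under rare chance constraints with uniformly bounded conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Subramanyam and Rao replace a rare chance constraint by a Taylor expansion at one dominating point. For constraint functions that are concave in the uncertainty, their first-order formulation is safe. Under further conditions, it also captures the logarithm of the failure probability in the limit of extreme events. We show that a fixed number of expansion points captures the probability itself, for every decision and every risk level. The uncertainty may follow any finite mixture of log-concave or Student distributions with at least one degree of freedom, and the constraint function need not be smooth. With $N$ points per component, the loss is at most the worst-case volume ratio between a best circumscribed polytope with $N$ facets and a convex body. This constant is optimal for every individual distribution in the class. In dimension $n$, a bounded loss needs exactly $n+1$ points per component, and a relative error $\varepsilon$ needs $(\Theta(n/\varepsilon))^{(n-1)/2}$. For Gaussian mixtures we also give a single-level system of optimality conditions, every solution of which is safe and has relative error $O(\varepsilon)$.

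## 1. Introduction

Structures, power grids and portfolios are often required to fail with probability $10^{-6}$ or less. Such requirements lead to the problem

$$
\underset{u\in\mathcal U}{\text{minimize}}\ \ J(u)\qquad\text{subject to}\qquad p(u,z):=\mathbb P\big(F(u,\xi)\ge z\big)\le\alpha, \tag{1.1}
$$

where $u$ is a decision, $\xi\in\mathbb R^n$ is random, and $F(u,\xi)\ge z$ represents failure. Direct sampling needs on the order of $1/\alpha$ samples to see a single failure. One therefore seeks a deterministic formulation whose size does not depend on $\alpha$.

Tong, Subramanyam and Rao [20] obtain such formulations from large deviation theory (LDT). They expand $F(u,\cdot)$ to first or second order at the point $\xi^\star$ that minimizes the Cramér rate function $I$ over the failure set. Their main result [20, Theorem 3.4] states that, for concave $F(u,\cdot)$, the resulting bilevel problem has an exact single-level form whose first-order version is safe. It also asserts asymptotic exactness as $z\to\infty$. This last claim requires a Lipschitz gradient, a lower bound on the norm of the gradient, and a local mass condition on the distribution.

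The exactness established there is logarithmic and holds for each fixed $u$. It allows the estimate to exceed the true probability by an unbounded factor, and it gives no accuracy guarantee at a prescribed $\alpha$. Our aim is a formulation that is safe, has size independent of $\alpha$, and is accurate in the probability itself.

### 1.1. Overview of methodology and contributions

We expand $F(u,\cdot)$ to first order at several points, which become variables of the optimization problem. The analysis uses a radial change of variables that turns the failure set into a convex body whose volume is the failure probability. Each half-space containing this body can be pulled back to one expansion of $F$. The relevant constant is therefore

$$
\Gamma(n,N):=\sup_B\ \inf\left\{\frac{|Q|}{|B|}:\ Q\supseteq B\text{ is an intersection of }N\text{ closed half-spaces}\right\}, \tag{1.2}
$$

where $B$ ranges over convex bodies in $\mathbb R^n$ and $|\cdot|$ is volume.

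Our contributions are the following.

1. **Uniform accuracy.** For a mixture with $M$ components, the formulation with $MN$ points satisfies
$$
\{u: p(u,z)<\alpha/\Gamma(n,N)\}\ \subseteq\ \{\text{feasible decisions}\}\ \subseteq\ \{u:p(u,z)\le\alpha\}
$$
for all $z$ and $\alpha$ (Theorem 3.6). Concavity is the only condition on $F$, and the distribution need not have a finite mean. In the plane, three points per component lose at most a factor of $2$, and eleven lose less than $5\%$.

2. **Optimality.** The constant $\Gamma(n,N)$ cannot be reduced for any individual distribution in our class. Moreover, $M(Cn/\varepsilon)^{(n-1)/2}$ points give a factor $e^\varepsilon$, while $M((n-1)/(2\varepsilon))^{(n-1)/2}$ are necessary for one fixed quadratic $F$ and one fixed Gaussian mixture (Theorem 4.3).

3. **Gaussian mixtures.** The logarithmic limit stated for Gaussian mixtures in [20] can fail (Example 4.2). We give a replacement system of optimality conditions. Every solution yields an estimate between $p$ and $e^\varepsilon p$, so no global search over expansion points is needed (Theorem 5.3).

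Section 2 reviews earlier work. Section 3 proves the main theorem, and Section 4 gives lower bounds. Section 5 develops the explicit formulation. Sections 6 and 7 contain applications and concluding remarks.

### 1.2. Notation and setup

Throughout, $n\ge2$. The set $\mathcal U$ and the cost $J$ are arbitrary. We write $\mathcal P$ for the law of $\xi$, $\Phi$ for the standard normal distribution function, and $\mathbb B$ for the Euclidean unit ball. A convex body is a compact convex set with nonempty interior. The letter $C$ denotes an absolute constant.

We call a probability distribution *admissible* if it has a density $f=W^{-(n+1)}$ with $W:\mathbb R^n\to(0,\infty]$ convex. These are the full-dimensional $(-1)$-concave measures of Borell [4]. Every log-concave density $e^{-V}$ is admissible, since $e^{V/(n+1)}$ is convex. So is the multivariate Student density with $\nu\ge1$ degrees of freedom, since $(1+\|x\|^2)^{(n+\nu)/(2n+2)}$ is convex. After changing $f$ on a null set, we may assume that $\Omega=\{f>0\}$ is open and convex. Then $f$ is continuous on $\Omega$.

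Our assumptions are:

- **(H1)** For each $u\in\mathcal U$, the function $F(u,\cdot):\mathbb R^n\to\mathbb R$ is concave.
- **(H2)** $\mathcal P=\sum_{j=1}^M w_j\mathcal P_j$, where $w_j>0$, $\sum_jw_j=1$, and each $\mathcal P_j$ is admissible.

The set of supergradients of $F(u,\cdot)$ at $\zeta$ is $\partial F(u,\zeta)$. When $u$ and $z$ are fixed, we suppress them and write $K=\{\xi:F(\xi)\ge z\}$.

## 2. Literature review

### 2.1. Large deviation and reliability-based methods

The analysis in [20] rests on the limit theorem of Dematteis, Grafke and Vanden-Eijnden [9]. For Gaussian parameters, Breitung [6] proved that the second-order formula is asymptotically exact when a fixed smooth set is dilated. Katsevich and Katsevich [17] give high-dimensional error bounds under derivative conditions at the dominating point. These results are not uniform over concave functions. Xu, Tong and Di [21] extend the formulation of [20] to several risks and give sufficient conditions for feasibility.

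Blanchet, Jorritsma and Zwart [2] and Deo and Murthy [10] determine how optimal costs scale as $\alpha\to0$, and when approximations such as CVaR are asymptotically optimal. Choi, Deo, Lagoa and Subramanyam [7] use related scaling in a sampling method. These works assume regularly varying tail behavior and a scaling structure in the constraints. We assume neither, and we compare feasible sets at each fixed $\alpha$.

Linearizing at several points is an established idea in structural reliability, where it is called multi-point FORM [11, 12]. Our contribution is the determination of its worst-case accuracy.

### 2.2. Polyhedral approximation

Dudley's construction [13] approximates a convex body with $O_n(\varepsilon^{-(n-1)/2})$ facets, and we use it in Section 5. Our bounds on $\Gamma(n,N)$ come from [14, 16, 18].

For Gaussian measure, De, Nadimpalli and Servedio [8] obtain absolute error $\varepsilon$ with $(n/\varepsilon)^{O(n)}$ half-spaces. To get small relative error for a set of probability $\alpha$ from this bound, one needs a size that grows with $1/\alpha$.

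The closest results that are independent of rarity are the functional Helly theorems. Ivanov and Naszódi [15] select $3n+2$ members of a finite family of log-concave functions and increase the integral of the minimum by at most $n^{O(n)}$; see Friedland [22] for later developments. Such theorems give a bounded loss for log-concave distributions. They do not give a loss tending to one or the exact constant, and they do not cover heavy tails.

The convex bodies in Section 3.2 are due to Ball [1] in the log-concave case and to Bobkov [3] for convex measures. Pafis [19] also uses the perspective of $f^{-1/(n+1)}$, in a study of cap coverings. The step we add is to pull back half-spaces one for one, without any loss in measure.

## 3. Multipoint formulations for rare chance constraints

### 3.1. Taylor approximation at several points

An *$L$-point configuration* is a list $\boldsymbol\zeta=(\zeta_i,g_i)_{i=1}^L$ with $g_i\in\partial F(u,\zeta_i)$. Repetitions are allowed. Define

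$$
P^{(L)}(u,z,\boldsymbol\zeta):=\mathbb P\big(F(u,\zeta_i)+\langle g_i,\xi-\zeta_i\rangle\ge z\ \text{ for all } i\big),\qquad
p_L(u,z):=\inf_{\boldsymbol\zeta}P^{(L)}(u,z,\boldsymbol\zeta). \tag{3.1}
$$

The first-order estimate of [20] is the case $L=1$, $\zeta_1=\xi^\star$. Its safety [20, Proposition 3.1] extends immediately.

**Proposition 3.1 (Safety).** *Under (H1), $p(u,z)\le P^{(L)}(u,z,\boldsymbol\zeta)$ for every configuration.*

*Proof.* Each expansion majorizes $F(u,\cdot)$, so the event in (3.1) contains $K$. ∎

To bound $p_L$ from above, it is enough to cover most of the safe set by $L$ convex sets.

**Lemma 3.2 (One expansion for each convex safe region).** *Assume (H1). If $O_1,\dots,O_L$ are open convex sets disjoint from $K$, then $p_L\le\mathcal P(\mathbb R^n\setminus\bigcup_iO_i)$.*

*Proof.* For an empty $O_i$, use any expansion point. For a nonempty $O_i$, take nonempty compact convex sets $O_i^k$ increasing to $O_i$, and let $\zeta_i$ maximize $F$ over $O_i^k$. The optimality condition for this concave maximization gives $g_i\in\partial F(\zeta_i)$ with $\langle g_i,\xi-\zeta_i\rangle\le0$ on $O_i^k$. On that set, the $i$th expansion is at most $F(\zeta_i)<z$. Hence $p_L\le\mathcal P(\mathbb R^n\setminus\bigcup_iO_i^k)$. Let $k\to\infty$. ∎

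### 3.2. From rare probabilities to volumes

We use the following case of the Borell–Brascamp–Lieb inequality [4, 5].

> **(BBL)** Let $H:\mathbb R^n\times\mathbb R\to(0,\infty]$ be convex. If $\psi(x)=\int_{\mathbb R}H(x,s)^{-(n+1)}\,ds$ is finite and positive for all $x$, then $\psi^{-1/n}$ is convex.

**Lemma 3.3 (Radial change of variables).** *Let $\xi$ have an admissible density $f$, and let $c\in\Omega$. Set*

$$
\omega(x):=\Big(n\int_0^1t^{n-1}f(c+tx)\,dt\Big)^{-1/n},\qquad T(x):=\frac{x}{\omega(x)}. \tag{3.2}
$$

1. *The function $\omega$ is finite, positive and convex on $\mathbb R^n$.*
2. *For every Borel set $A$, we have $\mathbb P(T(\xi-c)\in A)\le|A|$.*
3. *If $D$ is convex and contains $0$, then $T(D)$ is convex, contains $0$, and has volume $\mathbb P(\xi-c\in D)$.*

*Proof of claim 1.* We first check that $f$ is bounded. Choose a ball $U\subset\Omega$ on which $W\le m<\infty$. If $t=W(x)\le1$, then $W\le t(1+m)$ on $(1-t)x+tU$. Integrating $f$ over this set gives $1\ge t^{-1}|U|(1+m)^{-(n+1)}$. So $W$ is bounded away from zero, and the integral in (3.2) is finite. It is positive because $f>0$ near $c$.

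The substitution $t=1/s$ gives

$$
\omega(x)^{-n}=n\int_1^\infty\big[sW(c+x/s)\big]^{-(n+1)}ds .
$$

The bracket, extended by $+\infty$ for $s<1$, is jointly convex in $(x,s)$, because it is the perspective of a convex function. Now apply (BBL).

*Proof of claim 2.* For a unit vector $\theta$ and $r\ge0$, we have $T(r\theta)=\rho_\theta(r)\theta$, where

$$
\frac{\rho_\theta(r)^n}{n}=\int_0^rt^{n-1}f(c+t\theta)\,dt. \tag{3.3}
$$

The continuous nondecreasing function $\rho_\theta$ carries the measure $r^{n-1}f(c+r\theta)\,dr$ to the measure $\rho^{n-1}d\rho$ on $[0,\rho_\theta(\infty))$. In polar coordinates,

$$
\mathbb P(T(\xi-c)\in A)=\int_{\mathbb S^{n-1}}\int_0^{\rho_\theta(\infty)}\mathbf 1_A(\rho\theta)\,\rho^{n-1}\,d\rho\,d\theta\le|A|.
$$

*Proof of claim 3.* By (3.3), $T$ maps the segment $[0,x]$ onto $[0,T(x)]$. Take $x_0,x_1\in D$ and $\lambda\in[0,1]$, and put

$$
\sigma=\frac{1-\lambda}{\omega(x_0)}+\frac{\lambda}{\omega(x_1)},\qquad t=\frac{\lambda}{\sigma\,\omega(x_1)},\qquad x=(1-t)x_0+tx_1\in D .
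$$

Convexity gives $\omega(x)\le(1-t)\omega(x_0)+t\omega(x_1)=1/\sigma$. Therefore

$$
(1-\lambda)T(x_0)+\lambda T(x_1)=\sigma x=\sigma\omega(x)\,T(x)\in[0,T(x)]\subseteq T(D).
$$

If $D$ has radial function $r_D$, then $T(D)$ has radial function $\rho_\theta(r_D(\theta))$. Integrating (3.3) over $\theta$ with $r=r_D(\theta)$ gives the volume identity. ∎

The convexity of $\omega$ has a second consequence: the preimage of an open half-space that misses the origin is convex. This is what connects Lemma 3.3 with Lemma 3.2.

**Theorem 3.4 (Uniform probability estimate).** *Assume (H1) and (H2), and let $N\ge n+1$. For all $u\in\mathcal U$ and $z\in\mathbb R$,*

$$
p(u,z)\le p_{MN}(u,z)\le\Gamma(n,N)\,p(u,z).
$$

*Proof.* The first inequality is Proposition 3.1. The constant $\Gamma=\Gamma(n,N)$ is finite by Proposition 3.5 below. Fix $\delta>0$. For each component $j$, we construct open convex sets $O_{j1},\dots,O_{jN}$, disjoint from $K$, such that

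$$
\mathcal P_j\Big(\mathbb R^n\setminus\bigcup_iO_{ji}\Big)\le\Gamma\,\mathcal P_j(K)+\delta. \tag{3.4}
$$

Let $\Omega_j$ be the open set where the density of $\mathcal P_j$ is positive.

If $\mathcal P_j(K)=0$, then $K\cap\Omega_j$ is a convex null set and lies in a hyperplane. Take the two parts of $\Omega_j$ strictly on either side of this hyperplane, and let the other sets be empty. The left side of (3.4) is then zero.

If $\mathcal P_j(K)>0$, choose $c\in K\cap\Omega_j$ and apply Lemma 3.3 to $\mathcal P_j$. The set $T(K-c)$ is convex and has finite positive volume $\mathcal P_j(K)$. Its closure $B$ is therefore a convex body of the same volume. By (1.2), there is a set

$$
Q=\{y:\langle a_i,y\rangle\le b_i,\ i=1,\dots,N\}\supseteq B\qquad\text{with}\qquad|Q|\le\Gamma|B|+\delta .
$$

Since $0\in B$, each $b_i$ is nonnegative. Hence

$$
O_{ji}:=\{\xi:\langle a_i,T(\xi-c)\rangle>b_i\}=\{\xi:\langle a_i,\xi-c\rangle-b_i\,\omega(\xi-c)>0\}
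$$

is open and convex. It misses $K$ because $T(K-c)\subseteq Q$. The complement of $\bigcup_iO_{ji}$ is $\{\xi:T(\xi-c)\in Q\}$, which has $\mathcal P_j$-measure at most $|Q|$. This proves (3.4).

Apply Lemma 3.2 to all $MN$ sets together:

$$
p_{MN}\le\sum_jw_j\,\mathcal P_j\Big(\mathbb R^n\setminus\bigcup_iO_{ji}\Big)\le\Gamma p+\delta .
$$

Finally, let $\delta\to0$. ∎

Known results on volume now give explicit constants.

**Proposition 3.5 (Size of the constant).**

1. $\Gamma(n,N)\le(Cn)^{n/2}$ *for $N\ge n+1$.*
2. $\Gamma(n,N)\le e^\varepsilon$ *if $0<\varepsilon\le1$ and $N\ge(Cn/\varepsilon)^{(n-1)/2}$.*
3. $\Gamma(2,N)\le\sec(\pi/N)$ *for $N\ge3$.*

*Proof.* Galicer, Merzbacher and Pinasco [14] prove that every convex body $B$ lies in a simplex of volume at most $(Cn)^{n/2}|B|$. Ismailescu [16] proves that every planar convex body $B$ lies in an $N$-gon of area at most $\sec(\pi/N)|B|$. These are claims 1 and 3.

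For claim 2 we use the theorem of Naszódi, Nazarov and Ryabogin [18]. If a convex body $B'$ has centroid $0$ and $0<\delta<1/2$, then some polytope $R$ with at most $C_0^n\delta^{-(n-1)/2}$ vertices satisfies $(1-\delta)B'\subseteq R\subseteq B'$. Here $C_0$ is absolute.

Place the origin at the Santaló point of $B$, so that the polar $B^\circ$ has centroid $0$. Apply the theorem to $B'=B^\circ$ with $\delta=\varepsilon/(2n)$. Then $B\subseteq R^\circ\subseteq(1-\delta)^{-1}B$. The polytope $R^\circ$ has at most $(Cn/\varepsilon)^{(n-1)/2}$ facets, and $(1-\delta)^{-n}\le e^\varepsilon$. ∎

### 3.3. Incorporating the estimates in the chance constrained problem

Every configuration is safe, so its choice can be left to the outer minimization. This gives the single-level problem

$$
\begin{aligned}
&\underset{u\in\mathcal U,\ \boldsymbol\zeta}{\text{minimize}}&&J(u)\\
&\text{subject to}&&P^{(L)}(u,z,\boldsymbol\zeta)\le\alpha,\qquad g_i\in\partial F(u,\zeta_i),\quad i=1,\dots,L.
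\end{aligned} \tag{3.5}
$$

Let $J^\star(\alpha)$ and $J^\star_L(\alpha)$ be the optimal values of (1.1) and (3.5).

**Theorem 3.6 (Properties of the multipoint formulation).** *Assume (H1) and (H2). Let $N\ge n+1$ and $L=MN$. Claims 1 and 2 hold for every $z\in\mathbb R$ and $\alpha\in(0,1)$.*

1. *If $(u,\boldsymbol\zeta)$ is feasible in (3.5), then $u$ is feasible in (1.1).*
2. *If $u\in\mathcal U$ and $p(u,z)<\alpha/\Gamma(n,N)$, then $(u,\boldsymbol\zeta)$ is feasible in (3.5) for some $\boldsymbol\zeta$. Consequently,*
$$
J^\star(\alpha)\le J^\star_L(\alpha)\le J^\star(\alpha')\qquad\text{for all }0<\alpha'<\alpha/\Gamma(n,N).
$$
3. *Let $M=1$, let $\mathcal P$ be any admissible distribution, and let $0<\gamma<\Gamma(n,N)$. There is a concave $F$ for which claim 2, with $\gamma$ in place of $\Gamma(n,N)$, fails at suitable $z$ and arbitrarily small $\alpha$. If only $N\le n$ points are used, this happens for every finite $\gamma$.*

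*Proof of claims 1 and 2.* Claim 1 is Proposition 3.1. Under the hypothesis of claim 2, Theorem 3.4 gives $p_L(u,z)<\alpha$, so a feasible configuration exists. The bounds on the optimal value follow from these two inclusions.

*Proof of claim 3.* Choose $\gamma'>\gamma$ and a convex body $B$, with $0$ in its interior, for which the infimum in (1.2) exceeds $\gamma'$. When $N\le n$, any such body will do, because an intersection of $N$ half-spaces containing it has infinite volume.

Fix $c\in\Omega$, and let $F(\xi)=-\|\xi-c\|_B$, where $\|\cdot\|_B$ is the gauge of $B$. At level $z=-t<0$, the failure set is $c+tB$. Thus $t^{-n}p\to f(c)|B|$ as $t\downarrow0$.

Suppose that, along a sequence $t\downarrow0$, there are configurations with $P^{(N)}\le\gamma'p$. In the coordinate $x=(\xi-c)/t$, each inequality in (3.1) holds on $B$. It can therefore be written as $\langle a_i^t,x\rangle\le1$ with $a_i^t\in B^\circ$, where $a_i^t=0$ represents a vacuous inequality. Pass to a subsequence on which $a_i^t\to a_i\in B^\circ$. Fatou's lemma gives

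$$
\liminf t^{-n}P^{(N)}\ge f(c)\,\big|\{x:\langle a_i,x\rangle<1\text{ for all }i\}\big|>\gamma'f(c)|B|,
$$

a contradiction. So $p_N\ge\gamma'p$ for all small $t$. Any $\alpha\in(\gamma p,\gamma'p)$ now gives the required failure. ∎

For any distribution, even one outside (H2), problem (3.5) accepts every decision accepted by the first-order formulation of [20]. To see this, set all $\zeta_i=\xi^\star$.

## 4. Lower bounds for Gaussian and Gaussian mixture random parameters

In this section $F$ is fixed, smooth and concave, with Lipschitz gradient and $\|\nabla F\|\ge1$, and $z\to\infty$. This is the regime studied in [20]. We use the elementary bound

$$
\Phi(-z-t)\le e^{-zt}\,\Phi(-z),\qquad z,t\ge0. \tag{4.1}
$$

### 4.1. Estimates based on one point

**Example 4.1 (Unbounded loss).** Let $\xi\sim\mathcal N(0,\mathrm I_2)$ and $F(\xi)=\xi_1-g(\xi_2)$, where $g(t)=\sqrt{1+t^4}-1$. For $z>0$, we have $\xi^\star=(z,0)$ and $\nabla^2F(\xi^\star)=0$. Both the first- and second-order estimates of [20] therefore equal $\Phi(-z)$. However, (4.1) gives $p/\Phi(-z)\le\mathbb E\,e^{-zg(\xi_2)}\to0$.

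**Example 4.2 (Wrong exponential rate).** Let $F(\xi)=\xi_1-\xi_2^2/2$. Let $\mathcal P$ be the equal mixture of two centered Gaussians with unit variances and correlations $\pm\rho$, where $0<\rho<1$. Its cumulant generating function is

$$
\tfrac12\|\eta\|^2+\log\cosh(\rho\eta_1\eta_2).
$$

The conjugate $I$ thus satisfies $\xi_1^2/2\le I(\xi)\le\|\xi\|^2/2$. For $z>0$, it follows that $\xi^\star=(z,0)$ and $I(\xi^\star)=z^2/2$. The first-order estimate is $\Phi(-z)$.

Under either component, $\xi_1=\pm\rho\xi_2+\sqrt{1-\rho^2}\,Z$ with $Z$ standard normal. So $F(\xi)\le\sqrt{1-\rho^2}\,Z+\rho^2/2$, and

$$
\limsup_{z\to\infty}\frac{\log p}{I(\xi^\star)}\le-\frac1{1-\rho^2}<-1 .
$$

Theorems 3.3 and 5.1 of [20] together assert that this limit is $-1$. The proof of the latter uses the inequality $I\ge\min_jI_j$, where $I_j$ are the rate functions of the components. That inequality fails here, since $I_j(z,0)=z^2/(2(1-\rho^2))$. By contrast, Theorem 3.4 gives $p\le p_6\le2p$ for every $z$.

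### 4.2. The number of expansion points

The next result matches Proposition 3.5(2) in $M$, $n$ and $\varepsilon$, up to the value of $C$.

**Theorem 4.3 (Necessary number of points).** *Let $F(\xi)=\xi_1-\frac12\sum_{k=2}^n\xi_k^2$. For each $M$, there is a Gaussian mixture with $M$ components such that, for every $L\ge1$,*

$$
\liminf_{z\to\infty}\frac{p_L}{p}\ge\exp\Big(\frac{n-1}{2}\,(M/L)^{2/(n-1)}\Big).
$$

*In particular, a uniform loss of at most $e^\varepsilon$ requires $L\ge M\big((n-1)/(2\varepsilon)\big)^{(n-1)/2}$.*

*Proof.* Put $d=n-1$, and let $(Z,Y)$ be standard normal in $\mathbb R\times\mathbb R^d$. Choose distinct $m_1,\dots,m_M\in\mathbb R^d$. Give weight $1/M$ to each of the Gaussian laws of

$$
\big(Z+\langle m_j,Y\rangle+\tfrac12\|m_j\|^2,\ Y+m_j\big).
$$

Under each of them, $F=Z-\|Y\|^2/2$. The expansion of $F$ at $(s_i,y_i)$, evaluated at $(s,y)$, equals $F(s,y)+\|y-y_i\|^2/2$.

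Let $\Psi_z(t)=\Phi(-z-t/z)/\Phi(-z)$. This function decreases in $t$ and tends pointwise to $e^{-t}$. Hence $\Psi_z(t_z)\to e^{-t}$ whenever $t_z\to t\in[-\infty,\infty)$. Put $c_z=(2\pi z)^{-d/2}\Phi(-z)$ and $v_{ij}=\sqrt z\,(y_i-m_j)$. Conditioning on $Y=v/\sqrt z$ gives

$$
\frac p{c_z}=\int e^{-\|v\|^2/(2z)}\,\Psi_z\big(\tfrac12\|v\|^2\big)\,dv,
$$

$$
\frac{P^{(L)}}{c_z}=\frac1M\sum_j\int e^{-\|v\|^2/(2z)}\,\Psi_z\Big(\tfrac12\|v\|^2-\tfrac12\min_i\|v-v_{ij}\|^2\Big)\,dv .
$$

By (4.1) and dominated convergence, $p/c_z\to(2\pi)^{d/2}$.

Take any sequence $z\to\infty$ with any configurations. Pass to a subsequence on which each $v_{ij}$ either converges or tends to infinity in norm. Let $V_j$ be the set of finite limits for component $j$, and let $k_j$ be its cardinality. Since $\|v_{ij}-v_{ij'}\|\to\infty$ for $j\ne j'$, we have $\sum_jk_j\le L$. By Fatou's lemma,

$$
\liminf\frac{P^{(L)}}p\ge\frac1M\sum_j\mathbb E\exp\big(\tfrac12\operatorname{dist}(Y,V_j)^2\big). \tag{4.2}
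$$

If some $V_j$ is empty, the right side is infinite. Otherwise put $\sigma_j^2=d^{-1}\,\mathbb E\operatorname{dist}(Y,V_j)^2>0$. Jensen's inequality gives

$$
k_j\sigma_j^d\ge(2\pi)^{-d/2}\int e^{-\operatorname{dist}(v,V_j)^2/(2\sigma_j^2)}\,dv
=\mathbb E\exp\Big(\frac{\|Y\|^2}2-\frac{\operatorname{dist}(Y,V_j)^2}{2\sigma_j^2}\Big)\ge1 .
$$

This is Shannon's rate–distortion bound $\sigma_j^2\ge k_j^{-2/d}$. By Jensen's inequality again, the $j$th expectation in (4.2) is at least $\exp(\frac d2k_j^{-2/d})$. This expression is convex and decreasing in $k_j$, and the average of the $k_j$ is at most $L/M$. The result follows. ∎

**Remark 4.4 (Higher derivatives do not help).** Consider a deterministic method that reads $F$ and any of its derivatives at $L$ points, possibly chosen adaptively. Suppose it returns an upper bound on $p$ that is valid for all concave functions consistent with these data. In the example above, set

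$$
F^\delta(s,y)=F(s,y)+\tfrac12\operatorname{dist}\Big(y,\ \bigcup_i\{y':\|y'-y_i\|\le\delta\}\Big)^2 .
$$

This function is an infimum of tangent planes of $F$, so it is concave. It agrees with $F$ near every queried point. The returned bound is therefore at least $\mathbb P(F^\delta\ge z)$, which tends to $P^{(L)}$ as $\delta\downarrow0$. So Theorem 4.3 applies to the method as well.

## 5. Explicit formulations for Gaussian mixture random parameter

Theorem 3.6 guarantees accuracy for a well-chosen configuration. We now give optimality conditions whose solutions are all accurate, together with an estimate that involves no multivariate Gaussian integral.

In this section, $\mathcal P_j=\mathcal N(\mu_j,\Sigma_j)$ with $\Sigma_j\succ0$. We assume that, for each $u$, the function $F(u,\cdot)$ is concave and continuously differentiable, and exceeds $z$ somewhere. Fix $\varepsilon\in(0,1]$. We treat one component at a time and suppress the index $j$. The notation $0\le a\perp b\ge0$ means $a,b\ge0$ and $ab=0$.

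### 5.1. Componentwise dominating points

Each component has its own dominating point $\xi^\star$, the minimizer of $\frac12\|\Sigma^{-1/2}(\xi-\mu)\|^2$ over $K$. Slater's condition holds, so $\xi^\star$ is characterized by

$$
\Sigma^{-1}(\xi^\star-\mu)=\lambda\nabla_\xi F(u,\xi^\star),\qquad 0\le\lambda\perp F(u,\xi^\star)-z\ge0. \tag{5.1}
$$

Choose $R$ with $\mathbb P(\chi_n\le R)=e^{-\varepsilon/2}$, where $\chi_n$ has the chi distribution with $n$ degrees of freedom. Put

$$
\beta=\Sigma^{-1/2}(\xi^\star-\mu),\qquad G(x)=F(u,\xi^\star+\Sigma^{1/2}x)-z,\qquad D=\{x:G(x)\ge0,\ \|x\|\le R\}.
$$

Apply Lemma 3.3 to $X=\Sigma^{-1/2}(\xi-\xi^\star)\sim\mathcal N(-\beta,\mathrm I_n)$ with $c=0$. Then

$$
\omega(x)=\Big(n(2\pi)^{-n/2}\int_0^1t^{n-1}e^{-\|\beta+tx\|^2/2}\,dt\Big)^{-1/n}
$$

is smooth and requires only a truncated moment of a univariate normal distribution. By concavity, some point near $0$ satisfies both inequalities defining $D$ strictly. Hence $B:=T(D)$ is a convex body containing $0$.

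**Lemma 5.1 (Truncation independent of rarity).** $e^{-\varepsilon/2}\,\mathcal P_j(K)\le|B|\le\mathcal P_j(K)$.

*Proof.* Lemma 3.3 gives $|B|=\mathbb P(X\in D)$, which proves the upper bound. Optimality of $\xi^\star$ gives $\langle\beta,x\rangle\ge0$ on the convex set $\{G\ge0\}$, and this set contains $0$. For each unit vector $\theta$, the function

$$
\phi_\theta(r)=e^{-r\langle\beta,\theta\rangle}\,\mathbf 1\{G(r\theta)\ge0\}
$$

is therefore nonincreasing on $(0,\infty)$. Chebyshev's association inequality yields

$$
\mathbb E\big[\phi_\theta(\chi_n)\mathbf 1\{\chi_n\le R\}\big]\ge e^{-\varepsilon/2}\,\mathbb E\,\phi_\theta(\chi_n).
$$

Average over $\theta$ and multiply by $e^{-\|\beta\|^2/2}$ to obtain the lower bound. ∎

**Lemma 5.2 (Supporting hyperplanes).** *A point $y$ maximizes $\langle a,\cdot\rangle$ over $B$ if and only if there exist $x\in\mathbb R^n$ and $\kappa,\nu\in\mathbb R$ with*

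$$
\begin{gathered}
y=x/\omega(x),\qquad\langle a,y\rangle\ge0,\qquad a=\langle a,y\rangle\nabla\omega(x)-\kappa\nabla G(x)+\nu x,\\
0\le\kappa\perp G(x)\ge0,\qquad0\le\nu\perp R^2-\|x\|^2\ge0 .
\end{gathered} \tag{5.2}
$$

*Proof.* Write $y=T(x)$ with $x\in D$, and put $\tau=\langle a,y\rangle$. Then $y$ is a maximizer exactly when $\langle a,x'\rangle-\tau\omega(x')\le0$ for all $x'\in D$. Taking $x'=0$ shows that this forces $\tau\ge0$. For $\tau\ge0$, the left side is concave in $x'$ and vanishes at $x$. The condition thus says that $x$ maximizes it over $D$. By Slater's condition, this is equivalent to the Karush–Kuhn–Tucker conditions in (5.2). ∎

### 5.2. Probability estimate and chance constrained problem

Let $s_1,\dots,s_{n+1}$ be the unit vertices of a regular simplex $\Delta$ centered at $0$. Then

$$
\tfrac1n\mathbb B\subseteq\Delta,\qquad\{v:\langle s_\ell,v\rangle\le1\text{ for all }\ell\}=-n\Delta\subseteq n\mathbb B. \tag{5.3}
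$$

Put $b_\ell=2s_\ell$ for $\ell\le n+1$. Let $h=\sqrt{\varepsilon/n}$, and let $b_{n+2},\dots,b_N$ be a maximal $h$-separated subset of the sphere of radius $2n$. The open balls of radius $h/2$ around these points are disjoint and lie in a shell of width $h$. Comparing volumes gives

$$
N\le n+1+2n\,(25n^3/\varepsilon)^{(n-1)/2}. \tag{5.4}
$$

These data depend only on $n$ and $\varepsilon$.

For each component, introduce variables $q\in\mathbb R^n$, $A\in\mathbb R^{n\times n}$ and $v_\ell,a_\ell\in\mathbb R^n$. Impose

$$
\begin{aligned}
&(y,a)=(q+Av_\ell,\,a_\ell)\text{ satisfies (5.2)},\quad A^\top a_\ell=b_\ell-v_\ell,&&\ell=1,\dots,N,\\
&v_\ell=s_\ell,&&\ell=1,\dots,n+1,
\end{aligned} \tag{5.5}
$$

where each $\ell$ has its own $x,\kappa,\nu$. Define the polytope and the estimate

$$
Q=\{v:\langle b_\ell-v_\ell,v-v_\ell\rangle\le0,\ \ell=1,\dots,N\},\qquad
\widehat P=e^{\varepsilon/2}\sum_{j=1}^Mw_j\,|\det A_j|\,|Q_j| .
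$$

The single-level problem is

$$
\text{minimize}\ \ J(u)\quad\text{subject to}\quad u\in\mathcal U,\quad\widehat P\le\alpha,\quad\text{(5.1) and (5.5) for }j=1,\dots,M. \tag{5.6}
$$

It uses values and gradients of $F(u,\cdot)$ at $M(N+1)$ points.

**Theorem 5.3 (Every solution is safe and accurate).** *For each $u\in\mathcal U$, the system (5.1), (5.5) has a solution, and every solution satisfies*

$$
p(u,z)\le\widehat P\le e^\varepsilon p(u,z).
$$

*Thus (5.6) is safe, and its optimal value lies between $J^\star(\alpha)$ and $J^\star(e^{-\varepsilon}\alpha)$. If only the indices $\ell\le n+1$ are kept, then $|Q_j|=n^n|\Delta|$, and the same statements hold with $e^{\varepsilon/2}n^n$ in place of $e^\varepsilon$.*

*Proof.* We interpret the system, show that it is solvable, and then bound the error.

*Interpretation.* For $\ell\le n+1$, we have $A^\top a_\ell=s_\ell$. These vectors span $\mathbb R^n$, so $A$ is invertible. Put $\widetilde B=A^{-1}(B-q)$. By Lemma 5.2, the first line of (5.5) says exactly that $v_\ell\in\widetilde B$ and $\langle b_\ell-v_\ell,v-v_\ell\rangle\le0$ for all $v\in\widetilde B$. In other words, $v_\ell$ is the Euclidean projection of $b_\ell$ onto $\widetilde B$. With (5.3), every solution therefore satisfies

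$$
\tfrac1n\mathbb B\subseteq\Delta\subseteq\widetilde B\subseteq Q\subseteq-n\Delta\subseteq n\mathbb B. \tag{5.7}
$$

*Existence.* Choose $q$ and $A$ so that $q+A\Delta$ is a simplex of maximal volume in $B$. If some $v\in\widetilde B$ had $\langle s_\ell,v\rangle>1$, replacing $s_\ell$ by $v$ would increase that volume. So $s_\ell$ is the projection of $2s_\ell$ onto $\widetilde B$. Define the remaining $v_\ell$ by projection, and put $a_\ell=A^{-\top}(b_\ell-v_\ell)$.

*Accuracy.* We follow Dudley's argument [13]. Let $v\in Q\setminus\widetilde B$, and let $v'$ be its projection onto $\widetilde B$. Write $v=v'+\delta\theta$ with $\|\theta\|=1$ and $\delta>0$. The ray from $v'$ in direction $\theta$ meets the sphere of radius $2n$ at a point $b$. This point also projects to $v'$, and $m:=b-v'$ has norm at least $n$.

Choose $\ell$ with $\|b-b_\ell\|\le h$, and put $m_\ell=b_\ell-v_\ell$. Then $b-b_\ell=(m-m_\ell)+(v'-v_\ell)$. The two terms have nonnegative inner product, by the projection inequalities at $v'$ and $v_\ell$. Hence

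$$
\|m-m_\ell\|\le h,\qquad\langle m-m_\ell,v'-v_\ell\rangle\le h^2/4 .
$$

The first bound gives $\langle m_\ell,\theta\rangle\ge n-h\ge n/2$. Since $\langle m,v'-v_\ell\rangle\ge0$, the second gives $\langle m_\ell,v'-v_\ell\rangle\ge-h^2/4$. Because $v\in Q$,

$$
0\ge\langle m_\ell,v-v_\ell\rangle\ge\delta n/2-h^2/4 .
$$

So $\delta\le h^2/(2n)$. By (5.7), $Q\subseteq(1+h^2/2)\widetilde B$, and therefore

$$
|B|\le|\det A|\,|Q|\le e^{nh^2/2}|B|=e^{\varepsilon/2}|B| .
$$

Combine this with Lemma 5.1 and sum over the components. If only the first $n+1$ indices are kept, then $Q=-n\Delta$, and (5.7) gives $|B|\le|\det A|\,|Q|\le n^n|B|$ instead. ∎

The size of (5.6) has the same order in $M$ and $\varepsilon$ as the lower bound in Theorem 4.3. Its dependence on $n$ is worse than that of (3.5).

## 6. Applications

### 6.1. Portfolio management

The log-normal portfolio model in [20] has $F(u,\xi)=-\sum_iu_i\exp(r_i+\sqrt{t}\,\xi_i)$, with $u\ge0$, constants $r_i$ and horizon $t$. This function is concave in $\xi$. It is also bounded above, and its gradient is not Lipschitz, so the asymptotic claim of [20, Theorem 3.4] does not apply to it.

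Theorem 3.6 applies to every allocation and every return threshold, including when $\xi$ follows a mixture of admissible Student distributions. Since the bounds are uniform in $z$, they remain valid when the threshold is itself optimized, as in value-at-risk maximization.

### 6.2. Joint chance constraints

Let $F^1,\dots,F^r$ satisfy (H1), with failure sets $K^k=\{F^k\ge z_k\}$. If the system fails only when all $r$ events occur, Theorem 3.6 applies directly to the concave function $\min_k(F^k-z_k)$. No smoothing is needed, and the number of points does not depend on $r$. The other case is covered by the following result.

**Corollary 6.1 (Union of failure modes).** *Assume (H2) and $N\ge n+1$. Let $p=\mathcal P(\bigcup_kK^k)$, and let $E^k$ be the event in (3.1) for an $MN$-point configuration of $F^k$. Then*

$$
p\le\inf\,\mathcal P\Big(\bigcup_kE^k\Big)\le\big[1+r(\Gamma(n,N)-1)\big]\,p ,
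$$

*where the infimum is over the $r$ configurations.*

*Proof.* Since $E^k\supseteq K^k$, we have $0\le\mathcal P(\bigcup_kE^k)-p\le\sum_k\mathcal P(E^k\setminus K^k)$. By Theorem 3.4, the infimum of the $k$th term is at most $(\Gamma(n,N)-1)\mathcal P(K^k)$. Finally, $\mathcal P(K^k)\le p$. ∎

## 7. Discussions and conclusions

For concave constraint functions, the rarity of an event has no effect on the worst-case number of Taylor expansions needed for a given relative accuracy. That number is governed by the classical problem of circumscribing polytopes about convex bodies. This replaces the logarithmic limit in [20] by a two-sided guarantee at every risk level, and it extends to nonsmooth constraints, joint constraints and heavy tails.

Several limitations remain. The size needed for a small relative error is exponential in $n$. Theorem 4.3 and Remark 4.4 show that this is unavoidable for deterministic methods that use local data and are safe for all concave functions. Like the formulations in [20], problems (3.5) and (5.6) are generally nonconvex, and we have not tested them numerically. Assumption (H2) contains all Gaussian mixtures, but we do not claim that it contains every distribution satisfying the local mass condition of [20]. It would be useful to close the gap in dimension dependence between (5.4) and Proposition 3.5, and to identify structure in $F$ that permits a size polynomial in $n$.
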